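\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ALG}{\mathcal{ALG}}
\newcommand{\OPT}{\mathcal{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\prom}{\mathrm{prom}}
\newcommand{\elem}{\mathrm{elem}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Online $k$-Way Matching with Delays on $H$-Metrics:\\ Additive in $k$, and Optimal for Every Fixed $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $k$-way Min-cost Perfect Matching with Delays ($k$-MPMD), $m$ requests arrive over time at the $n$ points of an $H$-metric. They must be partitioned online into groups of size $k$, minimizing the cost of the groups plus the total waiting time. Melnyk, Wang and Wattenhofer gave a randomized $O(k^5\log n)$-competitive algorithm, and Ahmadian et al.\ recently gave a deterministic $O(k^3\log m)$-competitive one. We give a deterministic algorithm with competitive ratio
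\[
O\Bigl(k+\frac{\log n}{\log(2+(\log n)/k)}\Bigr).
\]
This is always $O(k+\log n)$, and it is $O(\log n/\log\log n)$ for every fixed $k$. We also prove lower bounds of $\Omega(\log n/\log\log n)$ for randomized algorithms, uniformly in $k$, and of $\Omega(k)$ for deterministic algorithms. In the worst case over $H$-metrics, our ratio is therefore optimal up to a constant factor among all algorithms if $k\le(\log n)^{1-\varepsilon}$ for a fixed $\varepsilon>0$, and among deterministic algorithms if $k\ge\log n$. Between these ranges a gap of $O(\log\log n)$ remains. The running time of the algorithm is exponential in $k$.
\end{abstract}

\section{Introduction}

A game server that fills tables of $k$ players has to decide how long to keep them in the lobby. Starting a game at once may put together players of very different strength. Waiting produces better tables, but the players pay for it with their time. Emek, Kutten and Wattenhofer~\cite{EKW} modeled this conflict for $k=2$ as Min-cost Perfect Matching with Delays (MPMD).

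Melnyk, Wang and Wattenhofer~\cite{MWW} extended the model to any $k$. They showed that several natural notions of distance among $k$ points admit no competitive algorithm, and they introduced the $H$-metrics, which do. Their main theorem is a randomized algorithm that is $O(\log n)$-competitive on $n$-point $H$-metrics for each fixed $k$. With the dependence on $k$ included, the bound is $O(k^5\log n)$; see~\cite{KN,ACKPZ}. Ahmadian, Chawla, Kumar, Purohit and Zhang~\cite{ACKPZ} have since obtained a deterministic ratio of $O(k^3\log m)$, where $m$ is the number of requests.

Both bounds multiply a logarithm by a polynomial in $k$. We show that the two parameters only need to be added, and that for small $k$ the logarithm itself can be reduced.

\begin{theorem}\label{thm:main}
For all $k,n\ge2$ there is a deterministic online algorithm for $k$-MPMD on $H$-metrics with at most $n$ points whose competitive ratio is
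\[
O\Bigl(k+\frac{\log n}{\log(2+(\log n)/k)}\Bigr).
\]
The hidden constant is absolute.
\end{theorem}

The algorithm uses $n$ only to set one parameter. Without any advance knowledge of the space it achieves the ratio $O(k+\log\min\{n,m\})$. Together with the lower bounds of Section~\ref{sec:lower}, Theorem~\ref{thm:main} gives the following.

\begin{corollary}\label{cor:tight}
Fix $\varepsilon>0$, and consider the best competitive ratio that can be guaranteed for $k$-MPMD on all $H$-metrics with at most $n$ points.
\begin{itemize}
\item If $k\le(\log n)^{1-\varepsilon}$, it is $\Theta_\varepsilon(\log n/\log\log n)$, both for deterministic and for randomized algorithms.
\item If $k\ge\log n$, it is $\Theta(k)$ for deterministic algorithms.
\end{itemize}
\end{corollary}

The algorithm has three layers. The first grows dual variables against sets of up to $k$ requests, instead of pairs. This yields a lower bound on the optimum that loses no factor of $k$. The second layer decides which unmatched requests should be brought together. The third postpones each such decision by a factor of up to $L$ and executes the decisions in batches, along spanning trees. Waiting, and the branching of these trees, cost $O(kL)$ times the dual. The long paths of the trees use each unit of the dual $O(1+\log_L(nk))$ times. Balancing the two terms gives Theorem~\ref{thm:main}.

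Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} defines the problem. Section~\ref{sec:lower} contains the lower bounds. In Section~\ref{sec:reduction} we relate an $H$-metric to two pairwise distances, and in Section~\ref{sec:alg} we use them to describe the algorithm. The appendices prove the reduction and the competitive ratio.

\section{Related Work}\label{sec:related}

For $k=2$, Emek et al.~\cite{EKW} gave a randomized algorithm with ratio $O(\log^2n+\log\Delta)$, where $\Delta$ is the aspect ratio. Azar, Chiplunkar and Kaplan~\cite{ACK} improved this to $O(\log n)$ and proved a lower bound of $\Omega(\sqrt{\log n})$. Ashlagi et al.~\cite{Ashlagi} raised the lower bound to $\Omega(\log n/\log\log n)$.

Deterministic algorithms for $k=2$ have mostly been analyzed in terms of $m$. Bienkowski, Kraska, Liu and Schmidt~\cite{BKLS} obtained $O(m)$ with an online form of moat growing. Azar and Jacob Fanani~\cite{AJF} obtained $O(m^{0.59})$, Dufay and Wattenhofer~\cite{DW} obtained $O(\log^5m)$, and Ahmadian et al.~\cite{ACKPZ} obtained $O(\log m)$. Kuo~\cite{Kuo} reached $O(\log m)$ for the bipartite problem.

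For general $k$, Kakimura and Nakayoshi~\cite{KN} gave a deterministic $O(mk^2)$-competitive algorithm on $H$-metrics. The framework of~\cite{ACKPZ} gives $O(k\log m)$ when a group pays the sum of its pairwise distances, $O(k^2\log m)$ when it pays its diameter, and $O(k^3\log m)$ on $H$-metrics. Kawase and Nakayoshi~\cite{KaN} study a variant in which the cost of a group depends on its size.

We use several ideas from the literature. Moat growing and reverse deletion come from offline network design~\cite{AKR,GW}. The cut relaxation with one variable per group appears in~\cite{KN}, where it is relaxed further to pairs; our first layer can be viewed as working with the group relaxation directly. The closest work is~\cite{ACKPZ}. From it we take the idea of growing moats more slowly than time passes. Our second layer is a variant of its rule that joins two requests of one dual component after they have waited in proportion to their separation, a rule that goes back to~\cite{AJF,DW}. The analysis in~\cite{ACKPZ} also restricts components to their recent requests, as ours does. Finally, the prominences and names in Appendix~\ref{app:analysis} are instances of the elder rule from persistent homology~\cite{EH}.

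\section{The $k$-MPMD Problem}\label{sec:problem}

Let $V$ be a set of $n$ points and let $k\ge2$. We write multisets as products, so that $x^jy^{k-j}$ consists of $j$ copies of $x$ and $k-j$ copies of $y$. The set of distinct points of a multiset $M$ is $\elem(M)$. An \emph{$H$-metric}~\cite{MWW} assigns a number $d(M)\ge0$ to every multiset $M$ of $k$ points, subject to the following axioms.
\begin{description}
\item[$O_D$:] $d(M)=0$ if and only if $|\elem(M)|=1$.
\item[$\mathcal S_H$:] $d(M)\le d(M')$ if $\elem(M)\subsetneq\elem(M')$, and $d(M)\le(k-1)\,d(M')$ if $\elem(M)=\elem(M')$.
\item[$\Delta_H$:] $d(PQ)\le d(Pa^{|Q|})+d(a^{|P|}Q)$ for all $a\in V$ and all multisets $P,Q$ with $|P|+|Q|=k$.
\end{description}
For example, the diameter of $M$ in an ordinary metric is an $H$-metric~\cite{MWW,KN}.

An input $R$ consists of $m$ requests, where $k$ divides $m$. A request $\rho$ has a point $\ell(\rho)\in V$ and an arrival time $t(\rho)\ge0$. At time $t$ an online algorithm knows all requests with $t(\rho)\le t$. A request is \emph{open} from its arrival until it is matched. The algorithm may at any time irrevocably match $k$ open requests as a \emph{group}, and it must eventually match all requests. Its \emph{space cost} is the sum of $d$ over the point multisets of its groups. Its \emph{time cost} is the total time for which requests are open. The sum of the two is $\cost_{\ALG}(R)$.

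As in~\cite{MWW}, the competitive ratio is $\sup_R\mathbb E[\cost_{\ALG}(R)]/\cost_{\OPT}(R)$, where $\OPT$ is an optimal offline algorithm. In particular, the adversary is oblivious. Logarithms without a base are binary.

\section{Impossibility Results}\label{sec:lower}

\subsection{Dependence on the Number of Points}

The following theorem extends the bound of~\cite{Ashlagi} from $k=2$ to all $k$. As in~\cite{ACK,Ashlagi}, the input presents sparser and sparser random requests on a line.

\begin{theorem}\label{thm:lower-n}
For every $k\ge2$, every randomized algorithm for $k$-MPMD on the points $0,1,\dots,n-1$ with the diameter cost has competitive ratio $\Omega(\log n/\log\log n)$. The hidden constant does not depend on $k$.
\end{theorem}

\begin{proof}
Let $q$ be the largest integer with $3q^q<n$. Then $q=\Theta(\log n/\log\log n)$, and we may assume $q\ge2$. We use the points of $[0,3q^q]$.

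For $j=1,\dots,q$, \emph{phase} $j$ is the time interval $[q^{j-1},q^j)$. For this phase we divide $[0,3q^q]$ into $q^{q-j}$ \emph{cells} of length $3q^j$. In each cell we choose one of the two points that trisect it, uniformly and independently. At the start of the phase, $k-1$ requests arrive at each chosen point. At time $0$, there are $qk$ requests at every point, and one additional request at the point $0$ for every cell of every phase.

An offline algorithm can set aside one initial request at each chosen point and match it, at no space cost, with the $k-1$ requests that arrive there. These requests wait for $\sum_j q^{q-j}q^{j-1}=q^q$ in total. The number of remaining initial requests is divisible by $k$. Grouping them from left to right at time $0$ costs at most $3q^q$. Hence $\cost_{\OPT}\le4q^q$.

Fix a deterministic algorithm and a phase $j$. For a unit edge $e$ of the line, let $f(e)\in\mathbb Z_k$ be the number of open requests to the left of $e$ just before the phase. Call $e$ \emph{covered} if a group formed during the phase has requests on both sides of $e$. Call a cell \emph{cheap} if fewer than $q^j/2$ of its edges are covered and, at some moment of the phase after the arrivals, its interior contains no open request.

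At such a moment all edges of the cell have the same number of open requests to their left. For an uncovered edge $e$, this number is congruent to $f(e)$ minus the number of points chosen in phase $j$ to the left of $e$. So on the uncovered edges of a cheap cell, $f$ has some value $\gamma$ to the left of the chosen point and the value $\gamma+1$ to its right. Thus $f$ has a strict majority value on each third of the cell, and the majority values on the first two thirds agree exactly if the right-hand point was chosen. Since $f$ is independent of this choice, the cell is cheap with probability at most $1/2$.

A cell that is not cheap accounts for space cost at least $q^j/2$, or for time cost at least $q^j-q^{j-1}\ge q^j/2$. These contributions are disjoint over all cells and phases. The expected cost is therefore at least $q\cdot q^q/4$, and Yao's principle gives a ratio of at least $q/16$.
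\end{proof}

\subsection{Dependence on the Group Size}

\begin{theorem}\label{thm:lower-k}
For every $k\ge4$ there is an $H$-metric on two points on which every deterministic algorithm has competitive ratio at least $(k-1)/6$.
\end{theorem}

\begin{proof}
Let $c(j)$ be the least number of terms, each equal to $2$ or $3$, whose sum is congruent to $j$ modulo $k$. On $V=\{x,y\}$ put $d(x^jy^{k-j})=c(j)$. We have $c(0)=0$ and $1\le c(j)\le\lceil(k+1)/3\rceil\le k-1$ for $j\not\equiv0$, which gives $O_D$ and $\mathcal S_H$. In $\Delta_H$, the numbers of copies of $x$ in the two multisets on the right add up, modulo $k$, to the number on the left. So $\Delta_H$ follows from the subadditivity of $c$. Note that $c(2)=c(3)=1$, while $c(1)$ and $c(k-1)$ are at least $(k-1)/3$.

At time $0$ we present three requests at $x$ and $k-2$ at $y$. At time $1$ we present $k-1$ requests at one point $z$. For either $z$, the optimum can pay $1$ for a group at time $0$ that leaves a request at $z$, so its total cost is at most $2$. If the algorithm forms no group before time $1$, its time cost is at least $k+1$. Otherwise it has one open request, and we let $z$ be the other point. Its second group then costs $c(1)$ or $c(k-1)$.
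\end{proof}

\section{Reduction to Pairwise Distances}\label{sec:reduction}

Earlier algorithms replace $d$ by a sum of pairwise distances, which loses a polynomial factor in $k$. We instead keep two pairwise quantities, one for upper bounds and one for lower bounds.

\begin{definition}
For distinct $x,y\in V$ let
\[
D(x,y)=\max_{0<j<k}d(x^jy^{k-j}),\qquad \delta(x,y)=\min_{0<j<k}d(x^jy^{k-j}),
\]
and let $D(x,x)=\delta(x,x)=0$. The \emph{length} of a graph on points of $V$ is the sum of $D$ over its edges.
\end{definition}

\begin{lemma}\label{lem:reduction}
Let $d$ be an $H$-metric and $M$ a multiset of $k$ points.
\begin{enumerate}
\item[(a)] $D$ is a metric, and $\delta\le D\le(k-1)\delta$.
\item[(b)] $d(M)$ is at most the length of any connected graph that contains $\elem(M)$.
\item[(c)] For $x,y\in\elem(M)$ we have $d(M)\ge\delta(x,y)$. If $|\elem(M)|\ge3$, then $d(M)\ge D(x,y)$.
\item[(d)] For distinct points $x_0,\dots,x_q$ with $q\ge1$, we have $D(x_0,x_q)\le D(x_0,x_1)+2\sum_{j=1}^{q-1}\delta(x_j,x_{j+1})$.
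\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:reduction}. Part (d) says that the gap of up to $k-1$ between $D$ and $\delta$ has to be paid on only one edge of a path.

\section{An Algorithm for the $k$-MPMD Problem on $H$-Metrics}\label{sec:alg}

The algorithm $\ALG_L$ has an integer parameter $L\ge2$. All requests that arrive at the same point at the same time form a \emph{site} $u$, with point $\ell(u)$ and arrival time $t(u)$. A set of sites is \emph{balanced} if its number of requests, open or not, is divisible by $k$. At each moment the algorithm first registers the new sites and then applies Rule~1, Rule~3 and Rule~2 below, in this order.

\subsection{Regions}

The sites are partitioned into \emph{regions}, and a new site is a region of its own. A region is \emph{active} if it is not balanced. Every site has a \emph{radius} $y_t(u)$, which starts at $0$ and grows at rate $1/2$ while the region of $u$ is active. The \emph{interval} of $u$ is $[t(u)-y_t(u),\,t(u)+y_t(u)]$.

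A set $G$ of sites is \emph{admissible} if the intervals of its sites have a common point and one of the following holds.
\begin{itemize}
\item $G=\{u,v\}$ has two sites. Its \emph{price} is $\pi(G)=\delta(\ell(u),\ell(v))$.
\item $3\le|G|\le k$, and the sites of $G$ lie at distinct points. Its price $\pi(G)$ is the $D$-diameter of these points.
\end{itemize}
An admissible set is \emph{tight} at time $t$ if $\pi(G)\le\load_t(G)$, where
\[
\load_t(G)=\frac12\int_0^t\#\{\text{active regions at time $s$ that meet }G\}\dd s .
\]
Observe that $\max_{u\in G}y_t(u)\le\load_t(G)\le\sum_{u\in G}y_t(u)$.

\medskip\noindent\textbf{Rule 1.} While some tight set meets at least two regions, record it as a \emph{hyperedge} and unite the regions that it meets.
\medskip

The \emph{height} of a site is $\eta_t(u)=t(u)+y_t(u)$, and its \emph{depth} is $\dep_t(u)=t-\eta_t(u)$. Depths grow at a rate between $1/2$ and $1$, and this rate is the same throughout a region. Moreover,
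\begin{equation}\label{eq:depth}
y_t(u)\le\tfrac12\bigl(t-t(u)\bigr)\le\dep_t(u)\le t-t(u).
\end{equation}
The height of a hyperedge is the least height of its sites, and its depth is their largest depth. The \emph{$h$-window} at time $t$ is the hypergraph of all sites and recorded hyperedges of depth at most $h$. Two sites are \emph{$h$-connected} if they lie in the same connected component of the $h$-window.

A site is in no hyperedge at the moment of its arrival. Indeed, its interval then meets only the intervals of other new sites, and an admissible set of new sites has load $0$ and positive price. So all sites in a region with at least two sites have positive depth.

\subsection{Leaders and Links}

The sites are also partitioned into \emph{bags}. Each bag has a distinguished site, its \emph{anchor}, and stores a number $\varphi\ge0$. A \emph{link} is a pair of sites whose bags are scheduled to be united. A \emph{cluster} is the union of a maximal family of bags connected by links. We maintain three invariants.
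\begin{itemize}
\item Every group formed so far lies within one bag, and every bag has fewer than $k$ open requests.
\item Every cluster lies within one region.
\item Every unbalanced cluster has exactly one \emph{leader}, which is the anchor of one of its bags. A balanced cluster has no leader.
\end{itemize}
A new site forms its own bag, with itself as anchor and $\varphi=0$. We immediately form as many groups as possible from its requests, at no cost. If the site is unbalanced, it becomes a leader. This is the only way in which leaders are created.

\medskip\noindent\textbf{Rule 2.} While there are two leaders $u,v$ with $\dep_t(u)\ge\dep_t(v)$ that are $2\dep_t(u)$-connected, create the link $\{u,v\}$ and dismiss the leader $u$. If the resulting cluster is balanced, dismiss $v$ as well. The \emph{scale} of the link is the number $r=L^i$, $i\in\mathbb Z$, with $r/L<\dep_t(u)\le r$. The link is \emph{due} at the first multiple of $r$ strictly after $t$.

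\subsection{Batches}

The links of scale $r$ that are due at time $b$, if there are any, form the \emph{batch} $(r,b)$. Batches with the same time are executed in order of increasing scale.

\medskip\noindent\textbf{Rule 3.} Execute the batch $(r,b)$ as follows.
\begin{enumerate}
\item The \emph{terminals} are the anchors of the bags that contain an end of a link of the batch. For $h\in[4r,5r]$, the relation of being $h$-connected divides the terminals into \emph{parts}. Let $T(h)$ be the total length of minimum spanning trees of the parts, where the distance between $u$ and $v$ is $D(\ell(u),\ell(v))$. Choose $h$ to minimize $T(h)$.
\item Do the following for each part $P$ in turn.
\begin{enumerate}
\item Unite the bags of the terminals in $P$. If the resulting cluster is unbalanced, keep one of its leaders and dismiss the others. If it is balanced, dismiss them all. The new anchor is the remaining leader if there is one and it belongs to $P$. Otherwise it is any terminal in $P$.
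\item Walk around the spanning tree of $P$, starting and ending at the new anchor and using every edge twice. Carry a \emph{pile}, which initially consists of the open requests and the number $\varphi$ of that anchor's old bag. Add the length of each traversed edge to the number of the pile.
\item On first reaching another terminal, combine the carried pile with the pile of that terminal's old bag. Let their numbers be $\varphi_1\ge\varphi_2$. If they hold fewer than $k$ requests together, carry their union with the number $\varphi_1+\varphi_2$. Otherwise form a group from the whole pile with number $\varphi_1$ and enough requests of the other pile, and carry the rest with the number $\varphi_2$. The final pile belongs to the united bag.
\end{enumerate}
\item Delete the links of the batch.
\end{enumerate}

The walk takes no time; it only determines which groups are formed. The next lemma shows that all terminals lie in the window used in step~1, and that step~3 only deletes links with both ends in one bag. Hence Rule~3 preserves the invariants.

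\begin{lemma}\label{lem:welldef}
When the batch $(r,b)$ starts, the two ends of each of its links and the anchors of their bags are all $4r$-connected to one another.
\end{lemma}

\begin{proof}
Let the link be created at time $t\in[b-r,b)$. At that time its ends are anchors and are $2r$-connected. No multiple of $r$ lies strictly between $t$ and $b$, so all batches executed from the creation of the link until the batch $(r,b)$ have scale at most $r/2$. When such a batch changes an anchor, the old and the new anchor are $\frac52r$-connected. Until time $b$, all depths increase by at most $r$.
\end{proof}

The conditions of Rules~1 and~2 are closed inequalities between continuous functions of time, and there are at most $m$ hyperedges and $m$ links. So the algorithm has finitely many events. We prove the following bound in Appendix~\ref{app:analysis}.

\begin{theorem}\label{thm:L}
For all integers $k,L\ge2$, every $H$-metric on $n$ points and every input $R$, the algorithm $\ALG_L$ matches all requests, and
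\[
\cost_{\ALG_L}(R)\le O\Bigl(kL+\frac{\log n}{\log L}\Bigr)\cdot\cost_{\OPT}(R).
\]
\end{theorem}

The algorithm evaluates $d$ only on points that have received a request. We may therefore take $n$ in Theorem~\ref{thm:L} to be the number of these points. With $L=2$ this gives the ratio $O(k+\log\min\{n,m\})$ on a space that is not known in advance.

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:tight}]
Let $x=(\log n)/k$ and $L=2+\lfloor\sqrt x\rfloor$. Then $\log L=\Omega(\log(2+x))$ and $L=O(1+x/\log(2+x))$, so Theorem~\ref{thm:L} gives Theorem~\ref{thm:main}. The bound is $O_\varepsilon(\log n/\log\log n)$ for $k\le(\log n)^{1-\varepsilon}$ and $O(k)$ for $k\ge\log n$. It matches Theorem~\ref{thm:lower-n} in the first case and Theorem~\ref{thm:lower-k} in the second.
\end{proof}

\section{Discussion}

For every fixed group size, the worst-case competitive ratio of $k$-MPMD on $H$-metrics is $\Theta(\log n/\log\log n)$, and randomization improves it by at most a constant factor. Larger groups cost nothing more, asymptotically, as long as $k\le(\log n)^{1-\varepsilon}$.

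We have not determined the deterministic ratio between the two ranges of Corollary~\ref{cor:tight}. There it lies between $\Omega(k+\log n/\log\log n)$ and the bound of Theorem~\ref{thm:main}, which differ by a factor of $O(\log\log n)$. Theorem~\ref{thm:lower-k} concerns deterministic algorithms only, and we make no claim of optimality among randomized algorithms for large $k$. Finally, Rule~1 inspects $m^{O(k)}$ sets of sites. An implementation that is polynomial in both $m$ and $k$ would be of interest for games with many players.

\appendix

\section{Proof of Lemma~\ref{lem:reduction}}\label{app:reduction}

(a) The function $D$ is symmetric, and it is positive on distinct points by $O_D$. Axiom $\Delta_H$ gives $d(x^jz^{k-j})\le d(x^jy^{k-j})+d(y^jz^{k-j})$, and hence the triangle inequality. The bound $D\le(k-1)\delta$ is the second half of $\mathcal S_H$.

\smallskip\noindent
(b) We may assume that the graph is a tree, and we use induction on its number of edges. If it has none, then $d(M)=0$. Otherwise let $x$ be a leaf with neighbor $y$, and write $M=x^jQ$ with $x\notin\elem(Q)$. By $\Delta_H$,
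\[
d(M)\le d(x^jy^{k-j})+d(y^jQ)\le D(x,y)+d(y^jQ).
\]
The tree without $x$ contains $\elem(y^jQ)$, so the induction hypothesis applies.

\smallskip\noindent
(c) If $M$ has at most two distinct points, this holds by the definition of $\delta$. Otherwise it follows from the first half of $\mathcal S_H$.

\smallskip\noindent
(d) It suffices to show that
\begin{equation}\label{eq:twin}
D(z,y)\le D(z,x)+2\delta(x,y)\qquad\text{for distinct }x,y,z,
\end{equation}
and to apply this repeatedly with $z=x_0$. For $k=2$ we have $\delta=D$, so \eqref{eq:twin} follows from (a).

Let $k\ge3$. There is a $j\in\{2,\dots,k-1\}$ with $d(x^jy^{k-j})\le2\delta(x,y)$. Indeed, if the minimum defining $\delta(x,y)$ is attained at $j=1$, then $\Delta_H$ with $P=x$ and $a=y$ gives $d(x^2y^{k-2})\le2d(xy^{k-1})$. The multiset $zx^{j-1}y^{k-j}$ has three distinct points. By (c), and by $\Delta_H$ with $P=z$ and $a=x$,
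\[
D(z,y)\le d(zx^{j-1}y^{k-j})\le d(zx^{k-1})+d(x^jy^{k-j})\le D(z,x)+2\delta(x,y).
\]
This proves \eqref{eq:twin} and the lemma.\qed

\section{Competitiveness Analysis}\label{app:analysis}

We compare both algorithms with the total \emph{activity}
\[
A=\int_0^\infty\#\{\text{active regions at time }t\}\dd t .
\]

\subsection{Activity and the Optimum}

\begin{lemma}\label{lem:activity}
$A\le4\,\cost_{\OPT}(R)$.
\end{lemma}

\begin{proof}
An active region is not a union of groups of $\OPT$. So it meets a group $\Gamma$ that it does not contain, and we charge it to $\Gamma$.

Fix $\Gamma$. Let $d(\Gamma)$ be its space cost, $\theta$ its last arrival time, and $W=\sum_{\rho\in\Gamma}(\theta-t(\rho))$. Then $\OPT$ pays at least $W+d(\Gamma)$ for it. The \emph{sites of $\Gamma$} are the sites that contain one of its requests. Let $t^*\le\infty$ be the first time at which they all lie in one region. Nothing is charged to $\Gamma$ from time $t^*$ on.

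Call a site $u$ of $\Gamma$ \emph{ripe} once it has arrived and $y_t(u)\ge\theta-t(u)$. Before it is ripe, $u$ spends time at most $2(\theta-t(u))$ in active regions. Hence regions with an unripe site of $\Gamma$ contribute at most $2W$.

The intervals of all ripe sites contain $\theta$. Two ripe sites at the same point thus form an admissible pair of price $0$ and lie in one region. Let $G(t)$ contain, for each point with a ripe site at time $t$, the site that became ripe there first, with ties broken in a fixed way. The set $G(t)$ grows with $t$, and every region with a ripe site meets it.

Suppose that $G(t)$ meets at least two regions after Rule~1 has been applied at time $t$. Then $G(t)$ is admissible but not tight. By Lemma~\ref{lem:reduction}(c),
\[
\int_0^t\#\{\text{active regions at time $s$ that meet }G(s)\}\dd s\le2\,\load_t(G(t))<2\pi(G(t))\le2d(\Gamma).
\]
Let $t_1$ be the supremum of all such $t$, or $0$ if there is none. Up to time $t_1$, regions with a ripe site contribute at most $2d(\Gamma)$.

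After $t_1$, the only region with a ripe site is that of the first ripe site $v$. We claim that $y_t(v)\le\max\{W,d(\Gamma)\}$ for all $t<t^*$. Otherwise the interval of $v$ contains all arrival times of $\Gamma$. Since $\eta_t(v)\le t$, all sites of $\Gamma$ have then arrived. Each of the others forms an admissible pair with $v$, whose load is at least $y_t(v)>d(\Gamma)$. These pairs are tight, which contradicts $t<t^*$. So the remaining contribution is at most $2\max\{W,d(\Gamma)\}$.

In total, $\Gamma$ is charged at most $4(W+d(\Gamma))$.
\end{proof}

\subsection{Heights and Pieces}

Since $A$ is finite, no region is active after the last arrival and the last application of Rule~1. We write $\eta(u)$ and $\eta(G)$ for the \emph{final} heights. If $u$ and $v$ lie in one region at time $t$, their radii grow together from then on, so
\begin{equation}\label{eq:rigid}
\eta(u)-\eta(v)=\eta_t(u)-\eta_t(v)=\dep_t(v)-\dep_t(u).
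\end{equation}
Let $t_G$ be the time at which the hyperedge $G$ is recorded.

For $a\in\mathbb R$, consider the sites of final height at least $a$, together with those hyperedges recorded so far that have final height at least $a$. We call the connected components of this hypergraph the \emph{$a$-pieces}. Each lies within one region. For $a\le\eta(G)$ we define, just before $G$ is recorded,
\[
\kappa_G(a)=\#\{a\text{-pieces that meet }G\}-\#\{\text{regions that meet }G\}\ \ge0.
\]

We also need a spanning forest of the regions. When $G$ unites $q$ regions, choose one site of $G$ from each and connect these sites by $q-1$ \emph{forest edges}. Each of these edges has, by definition, the height and the depth of $G$. Fix an order of all forest edges by nonincreasing final height. Insert them in this order, starting from isolated sites. When $e$ is inserted, it joins two trees. If their largest final site heights are $\tau$ and $\tau'$, the \emph{prominence} of $e$ is $\prom(e)=\min\{\tau,\tau'\}-\eta(e)\ge0$.

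\begin{lemma}\label{lem:heights}
$\displaystyle\sum_G\int_{-\infty}^{\eta(G)}\kappa_G(a)\dd a\le A$ \ and \ $\displaystyle\sum_e\prom(e)\le A$.
\end{lemma}

\begin{proof}
Write $x^+=\max\{x,0\}$. Suppose that $G$ unites the regions $C_1,\dots,C_q$, and let $\tau_j$ be the largest final height in $C_j$. Put
\[
\omega(G)=\int_{\eta(G)}^\infty\bigl(\#\{j:\tau_j\ge a\}-1\bigr)^+\dd a .
\]
We first show that $\sum_G\omega(G)\le A$. The \emph{span} of a region is the smallest interval that contains the intervals of all its sites. The length of a span is $0$ for a new site and grows at rate $1$ while the region is active. At time $t_G$ the intervals of the sites of $G$ have a common point, which is at most $\eta_{t_G}(G)$. So the span of $C_j$ contains everything between $\eta_{t_G}(G)$ and the largest current height in $C_j$. The new span is the union of the $q$ old ones. By \eqref{eq:rigid}, the total length of all spans thus drops by at least $\omega(G)$. As this total is never negative, $\sum_G\omega(G)\le A$.

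Now let $E(a)$ be the sum, over all regions $C$, of $(\#\{a\text{-pieces in }C\}-1)^+$. It starts at $0$, is never negative, and changes only when a hyperedge $G$ is recorded.
\begin{itemize}
\item If $a>\eta(G)$, the $a$-pieces do not change, and $E(a)$ rises by $(\#\{j:\tau_j\ge a\}-1)^+$.
\item If $a\le\eta(G)$, each $C_j$ contains an $a$-piece, and $q+\kappa_G(a)$ pieces become one. So $E(a)$ falls by $\kappa_G(a)$.
\end{itemize}
Integrating over $a$ gives $\sum_G\int\kappa_G(a)\dd a\le\sum_G\omega(G)\le A$.

Define $E'(a)$ in the same way, with forest edges in place of hyperedges. It rises exactly as $E(a)$ does. It never falls, since for $a\le\eta(G)$ the forest edges of $G$ join exactly one piece from each $C_j$. Hence its final value satisfies $\int E'(a)\dd a=\sum_G\omega(G)$.

To compute this final value differently, insert the forest edges in the fixed order, and count the trees that contain a site of final height at least $a$. After all edges of final height at least $a$ have been inserted, these trees are the $a$-pieces of the forest. At the end there is one such tree for each final region with a site of final height at least $a$. In between, an edge $e$ lowers the count by one exactly if $\eta(e)<a\le\eta(e)+\prom(e)$. So $E'(a)$ is the number of such edges, and $\int E'(a)\dd a=\sum_e\prom(e)$.
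\end{proof}

\subsection{The Time Cost}

\begin{lemma}\label{lem:leaders}
The integral over time of the number of leaders is at most $9A$. The sum of the scales of all links is at most $9LA$.
\end{lemma}

\begin{proof}
Consider a region $C$ with $j\ge1$ leaders at time $t$, after Rule~2 has been applied. If $j=1$, exactly one cluster in $C$ is unbalanced, so $C$ is active. Such regions contribute at most $A$ to the integral.

Let $j\ge2$. Insert the forest edges of $C$ in the fixed order. Exactly $j-1$ of them join two trees that both contain a leader. We \emph{mark} these edges at time $t$. Let $e$ be marked, and let $u$ and $v$ be leaders in its two trees. They are $\dep_t(e)$-connected. As Rule~2 does not apply, $\dep_t(e)>2\max\{\dep_t(u),\dep_t(v)\}$. The two trees are contained in the two trees that define $\prom(e)$, so \eqref{eq:rigid} gives
\[
\prom(e)\ge\dep_t(e)-\max\{\dep_t(u),\dep_t(v)\}>\tfrac12\dep_t(e).
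\]
The depth of $e$ is nonnegative and grows at rate at least $1/2$. Hence $e$ is marked for a total time of at most $4\,\prom(e)$. Since $j\le2(j-1)$, Lemma~\ref{lem:heights} shows that regions with at least two leaders contribute at most $8A$.

A link created at time $t$ dismisses a site $u$ that has been a leader since its arrival. Its scale is less than $L\dep_t(u)\le L(t-t(u))$. No site is dismissed twice, so the second claim follows from the first.
\end{proof}

\begin{lemma}\label{lem:time}
The time cost of $\ALG_L$ is at most $27kLA$, and all requests are matched.
\end{lemma}

\begin{proof}
A bag with an open request is unbalanced. So it contains an end of a link, or it is a whole cluster and contains a leader. A link of scale $r$ exists for time at most $r$, and a bag has fewer than $k$ open requests. By Lemma~\ref{lem:leaders}, the time cost is at most $k(9A+18LA)$. Since this is finite, no request stays open forever.
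\end{proof}

\subsection{The Space Cost}

\begin{lemma}\label{lem:space}
The space cost of $\ALG_L$ is at most $4\sum\min_hT(h)$, where the sum is over all batches.
\end{lemma}

\begin{proof}
The \emph{position} of a pile is the point of its anchor or, while it is carried, the current point of the walk. By induction, each pile has a connected graph of length at most its number $\varphi$ that contains its position and the points of its requests. By Lemma~\ref{lem:reduction}(b), a group formed in Rule~3 therefore costs at most $\varphi_1+\varphi_2\le2\varphi_1$. Forming it lowers the sum of the numbers of all piles by $\varphi_1$. This sum rises only through walking, by $2\min_hT(h)$ in each batch.
\end{proof}

\paragraph{A single batch.}
Fix a batch $(r,b)$ with $N$ terminals, and a value $h\in[4r,5r]$. By \emph{the window} we mean the $h$-window at time $b$. By \eqref{eq:depth}, its sites arrived during $[b-10r,b]$ and have radius at most $5r$. So a hyperedge $G$ of the window has price at most $5r|G|$. Using Lemma~\ref{lem:reduction}(a) when $|G|=2$, we obtain
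\begin{equation}\label{eq:diam}
D(\ell(u),\ell(v))\le10kr\qquad\text{for all }u,v\in G.
\end{equation}

Go through the hyperedges of the window from the last recorded to the first. Delete each one whose deletion leaves the terminals of every part connected. Let $F$ be the set of hyperedges that remain. Call a hyperedge \emph{long} if its price is at least $r/n$, and let $\Pi$ be the total price of the long hyperedges in $F$.

\begin{lemma}\label{lem:tree}
$T(h)\le124kNr+4\Pi$.
\end{lemma}

\begin{proof}
Consider a part with $p$ terminals, and the hyperedges of $F$ in its connected component of the window. Form the bipartite incidence graph between these hyperedges and the points of $V$. Take a minimal subtree that contains the points of the $p$ terminals. Its \emph{key nodes} are these points and the nodes of degree at least three. There are fewer than $2p$ key nodes, and they cut the tree into fewer than $2p$ paths. Represent a key node that is a point by itself, and a key node that is a hyperedge by any one of its points.

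Let $x_0,\dots,x_q$ be the points on one of the paths, in order. They are distinct, so $q<n$. Consecutive points lie in a common hyperedge $G$ in the interior of the path, and $\delta(x_j,x_{j+1})\le\pi(G)$. The prices of those hyperedges that are not long add up to at most $r$. Let $\Pi'$ be the total price of the long ones. By \eqref{eq:diam} and Lemma~\ref{lem:reduction}(d), we have $D(x_0,x_q)\le10kr+2r+2\Pi'$. By \eqref{eq:diam} again, the representatives of the two ends of the path are at distance at most $31kr+2\Pi'$.

Joining these representatives for every path gives a connected graph that contains the points of the part. A minimum spanning tree of the part is at most twice as long as this graph, because $D$ is a metric. Every hyperedge is interior to at most one path of one part, and the lemma follows by summing.
\end{proof}

To bound $\Pi$ we introduce two quantities $\mu(s)$ and $\beta(s)$ for $s\in[b-10r,b]$. The first counts regions that are about to be absorbed. The second accounts for regions that the window cuts into several pieces.

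Give each new region of a single site a fresh \emph{name}. The \emph{credit} of a name is the total time for which regions with this name have been active so far. When regions are united, a name of largest credit survives and the others \emph{disappear}. Names do not depend on the batch. If $c_\nu$ is the final credit of the name $\nu$, then $\sum_\nu c_\nu=A$. By induction, the time that a site has spent in active regions never exceeds the credit of the name of its current region. For the fixed batch, call a region \emph{mature} if the credit of its name is at least $r/(nk)$. Let $\mu(s)$ be the number of mature active regions at time $s$ whose name disappears during $(s,b]$.

The \emph{pieces at time $s$} are the connected components formed by all sites of the window and those hyperedges of the window that were recorded by time $s$. Here a site that has not arrived by time $s$ counts as a piece, and as an inactive region, of its own. Define a bipartite multigraph $B_s$ as follows. Its left nodes are the regions at time $s$ that meet the window. Its right nodes are the pieces at time $b$. Each piece at time $s$ is an edge between the two nodes that contain it. Let $\beta(s)$ be the cycle rank of $B_s$, that is, the number of edges minus the number of nodes plus the number of connected components.

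\begin{lemma}\label{lem:price}
$\displaystyle\Pi\le40kNr+2\int_{b-10r}^b\bigl(\mu(s)+\beta(s)\bigr)\dd s$.
\end{lemma}

\begin{proof}
A site spends time at most $r/(nk)$ in active regions that are not mature. Such regions therefore contribute at most $r/(2n)$ to the load of a hyperedge. For a long hyperedge $G$ this is at most $\pi(G)/2$. Since $G$ was tight when it was recorded,
\[
\pi(G)\le\int_{b-10r}^{t_G}\#\{\text{mature active regions at time $s$ that meet }G\}\dd s .
\]
Let $F_s=\{G\in F:t_G>s\}$. Call a piece at time $s$ \emph{relevant} if it lies in a mature active region and meets a member of $F_s$. Let $I(s)$ be the number of pairs of a relevant piece and a member of $F_s$ that meets it. Then $\Pi\le\int_{b-10r}^bI(s)\dd s$. Fix $s$, and let $z$ be the number of relevant pieces. We show that
\begin{equation}\label{eq:two}
I(s)\le3kN+2z\qquad\text{and}\qquad z\le N+\mu(s)+\beta(s).
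\end{equation}
The lemma follows, since $3kN+2N\le4kN$.

For the first inequality, consider the graph whose vertices are the terminals and the members of $F_s$. Two vertices are adjacent if they meet a common piece at time $s$. The terminals of each part are connected in this graph. When a hyperedge $G\in F_s$ was examined for deletion, all of $F_s$ and all hyperedges of the window recorded by time $s$ were present, and yet $G$ was kept. So $G$ is a cut vertex of the graph.

Now consider the forest of blocks and cut vertices of this graph. Each leaf is a block that contains a vertex which is not a cut vertex. That vertex is a terminal and lies in no other block, so there are at most $N$ leaves. Consequently, the degrees of all nodes of degree at least three in this forest add up to at most $3N$.

Call $G\in F_s$ \emph{crowded} if it meets a piece that is met by at least three members of $F_s$. Then $G$ lies in a triangle of cut vertices, and hence in a block of degree at least three. So at most $3N$ hyperedges are crowded, and they contribute at most $3kN$ to $I(s)$. Every piece meets at most two members of $F_s$ that are not crowded, so these contribute at most $2z$.

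For the second inequality, consider the subgraph of $B_s$ formed by the $z$ relevant pieces and their end nodes. Suppose that it has $z_1$ left nodes, $z_2$ right nodes and $z_3$ connected components. Its cycle rank is at most $\beta(s)$, so $z\le(z_1-z_3)+z_2+\beta(s)$. Each of its right nodes contains a member of $F$, and therefore a terminal. Thus $z_2\le N$. The left nodes of one connected component are mature active regions that lie in a single region at time $b$. At most one of their names still exists then. Thus $z_1-z_3\le\mu(s)$, which proves \eqref{eq:two}.
\end{proof}

\paragraph{Summing over the batches.}
The quantity $\mu$ depends only on the batch, while $\beta$ also depends on $h$. For a batch $(r,b)$ put
\[
X(r,b)=\int_{b-10r}^b\mu(s)\dd s,\qquad Z(r,b)=\frac1r\int_{4r}^{5r}\int_{b-10r}^b\beta(s)\dd s\dd h .
\]
The minimum of $T(h)$ is at most its average over $[4r,5r]$. So Lemmas~\ref{lem:tree} and~\ref{lem:price} give
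\begin{equation}\label{eq:batch}
\min_hT(h)\le284kNr+8X(r,b)+8Z(r,b).
\end{equation}

\begin{lemma}\label{lem:X}
The sum of $X(r,b)$ over all batches is at most $11\,(21+\log_L(nk))\,A$.
\end{lemma}

\begin{proof}
A name $\nu$ contributes at most $\min\{c_\nu,10r\}$ to $X(r,b)$. It contributes only if $r\le nkc_\nu$ and it disappears during $[b-10r,b]$. For each scale $r$, the latter holds for at most $11$ multiples $b$ of $r$. Over the scales $r\le c_\nu$, the values $10r$ add up to at most $20c_\nu$. There are at most $1+\log_L(nk)$ scales with $c_\nu<r\le nkc_\nu$. Summing over all names proves the lemma.
\end{proof}

\begin{lemma}\label{lem:Z}
The sum of $Z(r,b)$ over all batches is at most $60A$.
\end{lemma}

\begin{proof}
For a hyperedge $G$, a number $a\le\eta(G)$ and a time $t\ge t_G$, put
\[
g_t(G,a)=\dep_t(G)+\eta(G)-a,\qquad g(G,a)=g_{t_G}(G,a)>0 .
\]
By \eqref{eq:rigid}, a site in the region of $G$ at time $t$ has final height at least $a$ exactly if its depth is at most $g_t(G,a)$.

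Fix a batch $(r,b)$ and a value $h$. For each hyperedge $G$ of the window, let $a_G\le\eta(G)$ be the solution of $g_b(G,a_G)=h$. Within the region of $G$, the window consists of the sites and hyperedges of final height at least $a_G$. In particular, just before $G$ is recorded, the pieces of the window that meet $G$ are the $a_G$-pieces that meet $G$.

We build $B_s$ step by step. Start with the pieces at time $s$ as right nodes. All right nodes then have degree one, so the cycle rank is $0$. Take the hyperedges $G$ of the window with $t_G>s$ in the order in which they were recorded. For each, identify the right nodes that it meets. This raises the cycle rank by the number of these right nodes minus the number of connected components of the multigraph in which they lie. Each such component is contained in a single region just before $G$ is recorded. So the rise is at most $\kappa_G(a_G)$.

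Moreover, there is no rise if $s<t_G-2g(G,a_G)$. To see this, consider the sites of the window in the region created by $G$. They have depth at most $g(G,a_G)$ at time $t_G$, so by \eqref{eq:depth} they all arrived after time $s$. Each of them is thus a left node of degree one. Hence the right nodes that meet $G$ lie in distinct connected components. We conclude that
\[
\int_{b-10r}^b\beta(s)\dd s\le\sum_{G\text{ in the window}}2\,g(G,a_G)\,\kappa_G(a_G).
\]

Averaging over $h$ and substituting $a=a_G$ gives
\[
Z(r,b)\le\sum_{G:\,t_G\le b}\ \int_{-\infty}^{\eta(G)}\frac{2g(G,a)}{r}\,\kappa_G(a)\,\mathbf 1\bigl[4r\le g_b(G,a)\le5r\bigr]\dd a .
\]
Fix $G$ and $a$. The function $t\mapsto g_t(G,a)$ starts at $g(G,a)$ and grows at rate at least $1/2$. So the indicator vanishes unless $r\ge g(G,a)/5$, and for each such scale it equals $1$ for at most three multiples $b$ of $r$. Over these scales, the values $2g(G,a)/r$ add up to at most $20$. The sum of all $Z(r,b)$ is therefore at most $60\sum_G\int\kappa_G(a)\dd a$, which is at most $60A$ by Lemma~\ref{lem:heights}.
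\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:L}]
A batch has at most twice as many terminals as links. By Lemma~\ref{lem:leaders}, the sum of $Nr$ over all batches is thus at most $18LA$. Lemma~\ref{lem:space}, inequality \eqref{eq:batch} and Lemmas~\ref{lem:X} and~\ref{lem:Z} now bound the space cost by $O(kL+\log_L(nk))\,A$. By Lemma~\ref{lem:time}, all requests are matched and the time cost is $O(kL)\,A$. Since $\log_Lk\le k$, Lemma~\ref{lem:activity} gives
\[
\cost_{\ALG_L}(R)\le O\Bigl(kL+\frac{\log n}{\log L}\Bigr)\cdot\cost_{\OPT}(R).\qedhere
\]
\end{proof}

\end{document}
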